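\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\qed}{\hfill\rule{1.3mm}{3mm}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tX}{\tilde X}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\ihead}[1]{\medskip\noindent{\it #1}}
\begin{document}

\title{\bf A Short Proof of Asymptotic Normality for Panel Estimators
under Cross-sectional Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the central limit theorem of Basak and Das (2018) for
fixed effect and pooled estimators in panels with cross-sectionally dependent
errors. One inequality for the diagonal blocks of the hat matrix covers both
estimators and every strength of dependence. The same inequality gives
consistency of the robust variance estimator and validity of the Wald test.
For strong dependence the original statement needs a correction: we show by
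example that its eigenvector condition does not suffice when the number of
units $N$ grows freely with the number of periods $T$. We prove that case, for
arbitrary $N$, under the variance bound on which the original proof relies.
Without this bound we prove it for $N^2/T\to0$, and show that it can fail at
$T=N^2$.
\end{abstract}

\noindent{\bf Key Words:} cross-sectional dependence, fixed effect model,
leverage, panel data, robust standard error.

\section{Introduction}

Units in a panel are often exposed to the same shocks, so that their errors are
correlated within a period. Driscoll and Kraay (1998) proposed standard errors
that allow for this. Basak and Das (2018), henceforth BD, classify such
dependence by the largest eigenvalue of the error variance matrix. Their main
result, Theorem 2, asserts that the fixed effect and pooled estimators are
asymptotically normal: as $T\to\infty$ for any $N$ under strong dependence, and
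as $N/T\to0$ under weak dependence. Their Theorems 3--5 concern estimated
variances.

BD prove Theorem 2 through a lemma on an $N^2\times N^2$ matrix of fourth
moments, and then verify Liapounov's condition separately for the two kinds of
dependence. The proofs for estimated variances are not written out. If periods
are regarded as clusters, the closest general results are those of Hansen and
Lee (2019) and Djogbenou, MacKinnon and Nielsen (2019). These concern a fixed
number of regressors, whereas here $N$ estimated unit effects cut across the
clusters. Halkiewicz (2026) treats clustered errors with many fixed effects
under a compatibility condition on the projection. Dey, Basak and Das (2026)
use Liapounov's condition for a different estimator, an average of cluster
estimates.

Our proof rests on one observation. Every linear combination of the slope
estimates has a weight vector that is fixed by the hat matrix. Hence the
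diagonal blocks of that matrix bound both the weight of a single period and the
effect of replacing errors by residuals. This is inequality (\ref{key}) below.
It makes the fourth moment lemma unnecessary, and the kinds of dependence
differ only in the numbers substituted at the end. The variance estimator needs
no expansion in the estimated slopes and effects, and no preliminary rate of
convergence.

Several ingredients are borrowed. The link between leverage and asymptotic
normality goes back to Eicker (1963) and Huber (1973). Diagonal blocks of the
hat matrix serve as cluster leverages in MacKinnon, Nielsen and Webb (2023) and
in Koles\'ar {\it et al.} (2026). The normal approximation is still a fourth
moment argument, as in BD, and our estimate of the characteristic function is
the textbook one (Billingsley, 1995, Section 27).

One part of BD's theorem cannot be proved as printed. Under strong dependence
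they infer a lower bound on the variance from a condition on an eigenvector.
The inference is invalid, and Example 2 shows that the conclusion can fail. We
therefore prove this case in two forms: for arbitrary $N$ under that lower
bound, and for $N^2/T\to0$ without it.

Section 2 introduces the measure of dependence that we use. Section 3 states
the results, first for pure cross-sectional dependence and then with serially
correlated idiosyncratic errors. Section 4 concludes. The theorems are proved
in the Appendix.

\section{Measuring Cross-sectional Dependence}

Let $\eps_t=(\eps_{1t},\ldots,\eps_{Nt})'$ be the error vector of period $t$.
It has mean zero and variance $\Omega$, with eigenvalues
$\lambda_1\le\cdots\le\lambda_N$. Following BD, dependence is {\bf weak} if
$\lambda_N$ is bounded, {\bf strong} if $\lambda_N$ has exact order $N$, and
{\bf moderate} in between. We write $\|\cdot\|$ for the Euclidean and spectral
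norms, $\|\cdot\|_F$ for the Frobenius norm, and $c,K$ for positive constants.
Expectations and variances are always conditional on the regressors.

The fourth moment analogue of $\lambda_N^2$ is
\[
\kappa=\max_t\sup_{\|z\|=1}E(z'\eps_t)^4 .
\]
BD work instead with $V_{F}=E[(\eps_t\otimes\eps_t)(\eps_t\otimes\eps_t)']$.
Bounds on $V_F$ are understood to be uniform in $t$.

\ihead{Proposition 1:} {\it If $E\eps_{it}^4\le K$ for all $i,t$, then
$\lambda_N^2\le\kappa\le KN^2$. Also $\kappa\le\max_t\lambda_{\max}(V_F)$.}

\medskip\noindent{\sc Proof:} For $\|z\|=1$ we have
$(z'\Omega z)^2\le E(z'\eps_t)^4\le E\|\eps_t\|^4\le KN^2$, and
$E(z'\eps_t)^4=(z\otimes z)'V_F(z\otimes z)$. \qed

\ihead{Example 1:} Let $\eps_t=B\xi_t$, where the coordinates of $\xi_t$ are
independent, with mean zero, variance one and fourth moments at most $K$.
Gaussian errors and the usual spatial autoregressions are of this form. Since
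$E(w'\xi_t)^4=3\|w\|^4+\sum_jw_j^4(E\xi_{jt}^4-3)$, taking $w=B'z$ gives
$\kappa\le\max(3,K)\lambda_N^2$.

\section{Inference in Linear Panel Models}

Consider $y_{it}=\mu_i+x_{it}'\beta+\eps_{it}$, for $i\le N$ and $t\le T$, with
$\beta\in\mathbb R^k$ and $k$ fixed. All limits are taken as $T\to\infty$ along
a sequence $N=N(T)$, which may be bounded. Stacking period by period gives
\[
Y=D\mu+X\beta+\eps .
\]
For the fixed effect estimator $D=1_T\otimes I_N$. For the pooled estimator
$D=1_{NT}$ and the intercept is common to all units, as in BD's
appendix.\footnote{This cannot be avoided. Take $N$ even, $x_{it}=(-1)^i$,
$\Omega=I_N$, and let the $\mu_i$ be independent random signs, independent of
the errors. The pooled estimator then has variance $1/N+1/(NT)$, while BD's
$V_{ols}$ is $1/(NT)$.}

Let $P_D$ be the orthogonal projection on the columns of $D$. Put
$\tX=(I-P_D)X$, with $N\times k$ blocks $\tX_t$, and put $S=\tX'\tX$ and
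$b_t=S^{-1}\tX_t'$. For either choice of $D$, the least squares estimator
satisfies
\[
\hat\beta-\beta=\sum_tb_t\eps_t,\qquad \sum_tb_tb_t'=S^{-1}.
\]

\subsection{Pure Cross-sectional Dependence}

\head{Assumption A1:} $S/(NT)$ converges in probability to a nonsingular
matrix, and $T^{-1}\sum_t\|\tX_t'\tX_t/N\|^2=O_p(1)$.

\head{Assumption A2:} Given $X$, the vectors $\eps_t$ are independent, with
mean zero, variance $\Omega$ and $E\eps_{it}^4\le K$.

\medskip
These are the parts of BD's five assumptions that their proof uses. That proof,
too, treats $X$ as constant. The second half of A1 is their bound
$\sum_t(l'b_tb_t'l)^2=O(N^{-2}T^{-3})$, here required only in probability.

Let $V=\sum_tb_t\Omega b_t'$ be the variance of $\hat\beta$, and define
\[
\gamma=\min_{l\ne0}\frac{l'Vl}{l'S^{-1}l},\qquad\mbox{so that}\quad
\lambda_1\le\gamma\le\lambda_N .
\]

\head{Theorem 1:} {\it Let A1 and A2 hold, and suppose that
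\begin{equation}\label{cond}
\frac{\kappa}{\gamma^2T}\to_p0 .
\end{equation}
Then $V^{-1/2}(\hat\beta-\beta)\to_dN(0,I_k)$, for both the fixed effect and
the pooled estimator. Condition (\ref{cond}) holds in each of the following
cases:

(i) dependence is strong, $\gamma\ge c\lambda_N$ with probability tending to
one, and $N$ is arbitrary;

(ii) $\lambda_1\ge c$, $\lambda_{\max}(V_F)=O(N)$ and $N/T\to0$;

(iii) $\lambda_1\ge c$ and $N^2/T\to0$.}

\head{Remark 1:} Case (ii) is the weak dependence half of BD's Theorem 2; the
bound on $\lambda_1$ is invoked in their proof. Case (i) is the strong
dependence half, under the property used in their proof, namely that $l'Vl$ has
the exact order of $\lambda_N\sum_tl'b_tb_t'l$ for every $l$. Their printed
hypothesis is that a leading unit eigenvector $p$ of $\Omega$ lies in the row
space of $\sum_tb_t'b_t$. This ensures $\sum_tb_tpp'b_t'\ne0$ but says nothing
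about its size. The quantitative version
$\sum_tb_tpp'b_t'\ge c\sum_tb_tb_t'$ does give (i), because
$\Omega\ge\lambda_Npp'$. Case (iii) needs neither version, and it includes
every fixed $N$.

\head{Remark 2:} If $\lambda_1\ge c$ and $\kappa=O(\lambda_N^2)$, as in Example
1, then (\ref{cond}) holds when $\lambda_N^2/T\to0$. This gives the rates in
BD's Corollary 1. For weakly dependent errors of this kind it leaves $N$
unrestricted.

\ihead{Example 2 (the printed hypothesis is insufficient):} Let $k=1$, let $N$
and $T$ be even, and put
\[
x_{i1}=1,\qquad x_{i2}=-1,\qquad x_{it}=(-1)^{i+t}\quad(t\ge3).
\]
Then $\tX=X$ for both estimators, and $\tX_t'\tX_t=N$ for every $t$. Let
$\mu=0$ and $\eps_{it}=f_t+u_{it}$, where the $f_t$ are random signs and the
$u_{it}$ are standard normal, all independent. The matrix $\Omega=I_N+1_N1_N'$
has leading eigenvector $1_N$ and $\lambda_N=N+1$. The row space of
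$\sum_tb_t'b_t$ is spanned by $1_N$ and $v=((-1)^i)_{i\le N}$. Thus all of BD's
printed hypotheses hold. However, $v'1_N=0$, and so
\[
V^{-1/2}(\hat\beta-\beta)=\frac{N(f_1-f_2)+\sqrt{NT}\,\zeta}{\sqrt{2N^2+NT}},
\qquad\zeta\sim N(0,1).
\]
If $T\to\infty$ and $T/N\to0$, the limit is the law of $(f_1-f_2)/\sqrt2$,
which has three atoms.

\ihead{Example 3 (the rates in (ii) and (iii) are sharp):} In Example 2, add
$(-1)^i\eta_t$ to $\eps_{it}$. The $\eta_t$ are independent of each other and
of the rest. They equal $\pm\sqrt{T/N}$ with probability $1/(2T)$ each, and
zero otherwise. This adds $vv'/N$ to $\Omega$, and $E\eta_t^4=T/N^2$.

First take $T=N^2$. The fourth moments stay bounded, $\lambda_1=1$, and the
printed hypothesis for strong dependence still holds.

Next delete $f_t$ and take $T=N$. The eigenvalues of $\Omega$ are now $1$ and
$2$. For $\|A\|_F=1$, the three terms of
\[
\eps_t'A\eps_t=\eta_t^2v'Av+\eta_tv'(A+A')u_t+u_t'Au_t
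\]
have second moments at most $N$, $4$ and $N+2$. Hence
$\lambda_{\max}(V_F)=O(N)$.

In both cases $NTV\to2$ and
$\sqrt{NT}(\hat\beta-\beta)=\zeta+\sqrt{N/T}\sum_{t\ge3}(-1)^t\eta_t+o_p(1)$.
The characteristic function of this variable at $\tau$ tends to
$\exp(\cos\tau-1-\tau^2/2)$, which is not that of a normal law.

\subsubsection{Estimated Variance and Wald Tests}

Let $e_t$ be the vector of least squares residuals of period $t$. BD estimate
$V$ by
\[
\bar V=\sum_tb_te_te_t'b_t',
\]
which is the estimator of Arellano (1987) with periods as clusters. The next
result corresponds to their Theorems 3--5.

\head{Theorem 2:} {\it Under A1, A2 and (\ref{cond}),

(a) $V^{-1/2}\bar VV^{-1/2}\to_pI_k$;

(b) $\bar V^{-1/2}(\hat\beta-\beta)\to_dN(0,I_k)$;

(c) $(\hat\beta-\beta)'R'(R\bar VR')^{-1}R(\hat\beta-\beta)\to_d\chi^2_q$ for
every $q\times k$ matrix $R$ of rank $q$.}

\medskip
Without (\ref{cond}), the following remains true for any $N$. It includes the
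consistency claims of BD's Theorems 1 and 3.

\head{Theorem 3:} {\it Under A1 and A2, $\hat\beta-\beta=O_p(T^{-1/2})$ and
$T(\bar V-V)\to_p0$. If $TV\to_pA$ for a constant matrix $A$, possibly
singular, then $\sqrt T(\hat\beta-\beta)\to_dN(0,A)$.}

\subsection{Cross-sectional and Time Series Dependence}

BD state without proof (their Case 1a) that serial correlation in the
idiosyncratic errors does not affect the limit under strong or moderate
dependence. The same argument proves this, and shows that $\bar V$ needs no lag
correction. We do not treat their other cases of time dependence.

\head{Theorem 4:} {\it Assume A1. Let $\eps_t=\Lambda f_t+u_t$, where
$\|\Lambda\|^2=O(h_N)$ and $h_N\to\infty$. Given $X$, let the $f_t$ be
independent, with mean zero, identity variance and $E\|f_t\|^4\le K$, and let
the stacked vector $u$ have mean zero and $\|Var(u)\|\le K$. Put $n=NT/h_N$,
and suppose that $n\sum_tb_t\Lambda\Lambda'b_t'\to_pA_0$, a constant matrix.
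Then $\sqrt n(\hat\beta-\beta)\to_dN(0,A_0)$ and $n\bar V\to_pA_0$.}

\head{Remark 3:} If the $u_{it}$ are uncorrelated across units and have
uniformly absolutely summable autocovariances, then $Var(u)$ has bounded
absolute row sums, and hence bounded norm.

\section{Conclusions}

When errors are independent over time, asymptotic normality and the validity of
robust inference both follow from one leverage inequality. The strength of
cross-sectional dependence enters only through the ratio $\kappa/(\gamma^2T)$.
A large eigenvalue of $\Omega$ does not by itself free $N$ from restrictions;
it does so when it makes $\gamma$ large as well. It would be useful to have an
equally short argument for serially dependent factors, where lag terms must
enter the variance estimator.

\section*{References}
\begin{description}
\item Arellano, M. (1987): Computing robust standard errors for within-groups
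estimators, {\it Oxford Bulletin of Economics and Statistics}, 49, 431--434.
\item Basak, G. K. and S. Das (2018): Understanding cross-sectional dependence
in panel data, arXiv:1804.08326.
\item Billingsley, P. (1995): {\it Probability and Measure}, 3rd ed., Wiley.
\item Dey, S., G. K. Basak and S. Das (2026): Linear regression: inference
based on cluster estimates, arXiv:2602.04691.
\item Djogbenou, A. A., J. G. MacKinnon and M. \O. Nielsen (2019): Asymptotic
theory and wild bootstrap inference with clustered errors, {\it Journal of
Econometrics}, 212, 393--412.
\item Driscoll, J. C. and A. C. Kraay (1998): Consistent covariance matrix
estimation with spatially dependent panel data, {\it Review of Economics and
Statistics}, 80, 549--560.
\item Eicker, F. (1963): Asymptotic normality and consistency of the least
squares estimators for families of linear regressions, {\it Annals of
Mathematical Statistics}, 34, 447--456.
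\item Halkiewicz, S. M. S. (2026): Breakdown reliability for saturated
fixed-effect inference, arXiv:2608.06053.
\item Hansen, B. E. and S. Lee (2019): Asymptotic theory for clustered samples,
{\it Journal of Econometrics}, 210, 268--290.
\item Huber, P. J. (1973): Robust regression: asymptotics, conjectures and
Monte Carlo, {\it Annals of Statistics}, 1, 799--821.
\item Koles\'ar, M., P. Min, W. Wang and Y. Zhang (2026): Cluster-robust
inference for quadratic forms, arXiv:2602.13537.
\item MacKinnon, J. G., M. \O. Nielsen and M. D. Webb (2023): Leverage,
influence, and the jackknife in clustered regression models: reliable inference
using summclust, {\it Stata Journal}, 23, 942--982.
\end{description}

\section*{Appendix}

We work on the event that $S$ is invertible, whose probability tends to one.
Let $P=P_D+\tX S^{-1}\tX'$ be the hat matrix, so that the residual vector is
$(I-P)\eps$. Let $p_t$ be the norm of its $t$-th diagonal $N\times N$ block,
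and put $H=\sum_tp_t^2$. The diagonal blocks of $P_D$ are $I_N/T$ or
$1_N1_N'/(NT)$. Hence $p_t\le1/T+\|S^{-1}\|\,\|\tX_t'\tX_t\|$, and A1 gives
\begin{equation}\label{H}
H=O_p(1/T).
\end{equation}

\head{Lemma 1:} {\it Given $X$, let the $\eps_t$ be independent, with mean
zero, variance $\Omega$ and $\kappa<\infty$. For $l\in\mathbb R^k$, possibly
depending on $X$, put $\sigma^2=l'Vl$ and
$\delta=\sqrt{\kappa H}\;l'S^{-1}l$. Then}
\begin{align}
\bigl|E\exp\{\mathrm i\,l'(\hat\beta-\beta)\}-\exp(-\sigma^2/2)\bigr|
&\le\sigma\delta+\delta^2,\label{cf}\\
E\,|l'\bar Vl-\sigma^2|&\le3\delta.\label{var}
\end{align}

\noindent{\sc Proof:} Put $a=\tX S^{-1}l$, so that $Pa=a$ and
$\|a\|^2=l'S^{-1}l$. Let $w_t$ be $a$ with the entries outside period $t$ set
to zero. The variables $W_t=w_t'\eps$ are independent. They sum to
$l'(\hat\beta-\beta)$, and their variances $\sigma_t^2$ sum to $\sigma^2$.
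Since $\|w_t\|^2=w_t'a=(Pw_t)'a$ and $\|Pw_t\|^2=w_t'Pw_t\le p_t\|w_t\|^2$, we
have
\begin{equation}\label{key}
\|w_t\|^2\le\|Pw_t\|\,\|a\|\le p_t\|a\|^2 .
\end{equation}
Consequently
\begin{equation}\label{four}
\sum_tEW_t^4\le\kappa\sum_t\|w_t\|^4\le\kappa H\|a\|^4=\delta^2 .
\end{equation}

For (\ref{cf}), note that $E\exp(\mathrm iW_t)$ and $\exp(-\sigma_t^2/2)$
differ from $1-\sigma_t^2/2$ by at most $E|W_t|^3$ and $\sigma_t^4\le EW_t^4$,
respectively. Both lie in the unit disc, so their products over $t$ differ by
at most $\sum_t(E|W_t|^3+EW_t^4)$. By Cauchy--Schwarz and (\ref{four}), this is
at most $\sigma\delta+\delta^2$.

For (\ref{var}), independence and (\ref{four}) give
$E|\sum_tW_t^2-\sigma^2|\le\delta$. Moreover
$l'\bar Vl=\sum_t\{w_t'(I-P)\eps\}^2$, so that
\[
\sum_tW_t^2-l'\bar Vl=\sum_t(w_t'P\eps)\,\{w_t'(2I-P)\eps\}.
\]
Every vector $w$ satisfies
$E(w'\eps)^2\le\lambda_N\|w\|^2\le\sqrt\kappa\,\|w\|^2$. By Cauchy--Schwarz and
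(\ref{key}), the last sum therefore has expected absolute value at most
\[
2\sqrt\kappa\sum_t\|Pw_t\|\,\|w_t\|
\le2\sqrt\kappa\,\|a\|\sum_tp_t\|w_t\|
\le2\sqrt{\kappa H}\,\|a\|^2=2\delta .
\]
This proves (\ref{var}). \qed

\head{PROOF OF THEOREMS 1 AND 2:}

By (\ref{cond}), $V$ is invertible with probability tending to one. Put
$G=(RVR')^{-1/2}R$, and apply Lemma 1 to $l=G'z$ for a fixed $z\in\mathbb R^q$.
Then $\sigma=\|z\|$, and $\delta\le\sqrt{\kappa H}\,\|z\|^2/\gamma\to_p0$ by
(\ref{cond}) and (\ref{H}). Characteristic functions are bounded, so
(\ref{cf}) can be averaged over $X$, and L\'evy's continuity theorem applies.
Together with (\ref{var}) and Markov's inequality, this gives
\[
G(\hat\beta-\beta)\to_dN(0,I_q),\qquad G\bar VG'\to_pI_q .
\]
Taking $R=I_k$ proves the limit in Theorem 1, and also Theorem 2(a). The
statistic in (c) equals
$\{G(\hat\beta-\beta)\}'(G\bar VG')^{-1}G(\hat\beta-\beta)$, so (c) follows. By
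Proposition 1 and $\gamma\ge\lambda_1$, the ratio in (\ref{cond}) is
$O_p(1/T)$, $O_p(N/T)$ and $O_p(N^2/T)$ in cases (i), (ii) and (iii),
respectively.

For (b) it suffices that $C=\bar V^{-1/2}V^{1/2}\to_pI_k$. By (a),
$C'C\to_pI_k$. The eigenvalues of $C$ are positive, since $C$ is similar to
$V^{1/4}\bar V^{-1/2}V^{1/4}$. The inequality of arithmetic and geometric means
then gives
\[
\|C-I_k\|_F^2\le\mathrm{tr}(C'C)-2k\{\det(C'C)\}^{1/(2k)}+k\to_p0 ,
\]
as required. \qed

\head{PROOF OF THEOREM 3:}

Take $l=\sqrt T\,z$ with $z$ fixed, so that $l'S^{-1}l=O_p(1/N)$. Proposition 1
and (\ref{H}) give $\sigma^2=O_p(1)$ and $\delta=O_p(T^{-1/2})$. The three
claims follow from Chebyshev's inequality, (\ref{var}) and (\ref{cf}),
respectively. \qed

\head{PROOF OF THEOREM 4:}

Take $l=\sqrt n\,z$ with $z$ fixed, so that $\|a\|^2=O_p(1/h_N)$. For the
errors $\Lambda f_t$ alone we have $\kappa\le K\|\Lambda\|^4=O(h_N^2)$. Hence
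$\delta=O_p(T^{-1/2})$ and $\sigma^2\to_pz'A_0z$, and Lemma 1 proves both
claims when $u=0$. Adding $u$ changes $l'(\hat\beta-\beta)$ by $a'u$. By the
triangle inequality, it changes $(l'\bar Vl)^{1/2}$ by at most
$[\sum_t\{w_t'(I-P)u\}^2]^{1/2}$. Each change has second moment at most
$K\|a\|^2\to_p0$. \qed

\end{document}
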